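\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathrm{Re}\,}
\newcommand{\Imag}{\mathrm{Im}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\qed}{\hfill\rule{2.3mm}{2.3mm}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Robust chaos from the 1:2 Hopf resonance, in generic systems and in a
quadratic integrate-and-fire neural field with short-range gap junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the neural field equation of a ring of quadratic integrate-and-fire neurons
coupled by synapses and gap junctions. We prove that it has chaotic attractors next to
the onset of collective oscillations, for an open set of coupling strengths. Every orbit
on these attractors has a positive Lyapunov exponent. The gap junction kernel must be
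nonnegative and sufficiently narrow, and the synaptic kernel and mean excitability must
satisfy explicit inequalities, which hold for the choices made by Omel'chenko and Laing.
The chaos is caused by a 1:2 resonance between a standing wave and the uniform rhythm.
We also prove that such attractors are born, without any symmetry, in every generic
unfolding of a 1:2 resonant double Hopf point whose faster mode is supercritical.
Both results use the computer-assisted theorem of Capi\'nski, Turaev and Zgliczy\'nski
on the Shimizu--Morioka system.
\end{abstract}

\maketitle

\section{Introduction}

Large networks of quadratic integrate-and-fire (QIF) neurons admit closed equations for
their firing rate and mean voltage~\cite{mpr}, and these equations can accommodate gap
junctions~\cite{laing,pietras,byrne}. In a single population, gap junctions create a
collective rhythm through a supercritical Hopf bifurcation~\cite{pietras}. On a ring
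their effect is less orderly. Omel'chenko and Laing~\cite{ol} found numerically that
stronger gap junctions lead to standing, travelling and lurching waves, and eventually
to chaos. In one of their examples the uniform rhythm appears at coupling strength
$0.96934$ and is already unstable at $0.96974$.

That very short interval is our starting point. It is the trace of a nearby resonance,
at which the uniform rhythm is exactly twice as fast as one of the standing wave modes
of the ring. (Without gap junctions these oscillatory modes decay~\cite{esnaola}.)
We prove that this resonance creates chaotic attractors when the gap junctions have a
sufficiently short range. The synaptic kernel is given in advance and need only satisfy
explicit inequalities. The chaos is robust: the attractors contain no stable periodic
or quasiperiodic orbits, and this remains true under small changes of the parameters and
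of both even kernels.

The mechanism is not specific to neurons. The 1:2 resonant double Hopf point is a
codimension-three singularity of general vector fields, studied
in~\cite{knobloch,leblanc}, and chaos has long been seen numerically in the related
three-wave equations~\cite{vyshkind,wersinger}. We prove that its generic unfoldings
contain robustly chaotic attractors whenever the faster mode is supercritical.

Chaos near degenerate equilibria has been established before. For the nilpotent and
Hopf-zero singularities it comes from Shilnikov loops~\cite{ibanez,baldoma}, a mechanism
that does not exclude windows of stability. Robust, Lorenz-like attractors are known to
arise from triply degenerate equilibria \emph{with symmetry}~\cite{vladimirov,sst,kkst}
and from periodic orbits with multipliers $(-1,-1,1)$~\cite{sst}. These results lead to
the Shimizu--Morioka system, whose Lorenz attractor was established in~\cite{ctz} and
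survives periodic forcing by~\cite{ts}. The Lorenz equations were also derived for a
quasi-reversible 2:1 resonance in~\cite{clerc}. The closest work to ours is that of
Karatetskaia et al.~\cite{kkst} on $\mathbb Z_4$-symmetric equilibria: our
nondegeneracy conditions and our rescaling have the same form as theirs. We know of no
earlier proof that a codimension-three equilibrium without symmetry creates robust chaos.

The ring poses a further difficulty. As the gap junction kernel narrows, more and more
Fourier modes become nearly critical, and some decay more slowly than the Lorenz
dynamics contracts. The usual centre manifold reduction is therefore unavailable.
We replace it by decay estimates that are uniform in the wave number, and by an
argument showing that the attractor consists of reflection-symmetric states.

Section~\ref{sec:model} gives the model and the two theorems, and Sec.~\ref{sec:phen}
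relates the resonance to the computations in~\cite{ol}. Section~\ref{sec:methods}
develops the reduction. In Sec.~\ref{sec:results} we prove the theorems and check their
hypotheses for specific kernels, and Sec.~\ref{sec:disc} discusses their limits.
The Appendix treats perturbations of the Shimizu--Morioka system.

\section{Model and types of attractors}
\label{sec:model}

The neural field equation of~\cite{ol} is
\begin{equation}
\frac{\partial u}{\partial t}=\gamma-\kappa_{\rm v}u+i\Big[\eta_0
+\kappa_{\rm v}W_{\rm v}*\Imag u+\frac{\kappa_{\rm s}}{\pi}W_{\rm s}*\Real u-u^2\Big].
\label{eq:field}
\end{equation}
Here $*$ is convolution on the circle $S^1$ of length $2\pi$, $\Real u/\pi$ is the firing
rate and $\Imag u$ is the mean voltage. The excitabilities have centre $\eta_0$ and
half-width $\gamma>0$. We regard~\eqref{eq:field} as a smooth differential equation in
the Sobolev space $H^1(S^1;\mathbb C)$.

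The synaptic kernel $W_{\rm s}$ is even and continuous. The gap junction kernel is
$$
W_{\rm v}(x)=\sigma^{-1}G(x/\sigma),\qquad |x|\le\pi,
$$
where $G\ge0$ is even and continuous, $\int_{\mathbb R}G=1$ and
$G_2=\int_{\mathbb R}x^2G(x)\,dx<\infty$. We put
$$
k_n=\int_{-\pi}^{\pi}W_{\rm v}(x)\cos nx\,dx,\qquad
j_n=\frac1\pi\int_{-\pi}^{\pi}W_{\rm s}(x)\cos nx\,dx,\qquad j_\infty=0 .
$$
A wave number $m\ge1$ is called \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(H1)] $j_m>j_0$ and $\eta_0(4j_m-7j_0)>0$.
\item[(H2)] The ratios $\chi_n=(j_n-j_0)/(j_m-j_0)$ satisfy $\chi_n<4/3$ and
$\chi_n\ne1$ for $1\le n\le\infty$, $n\ne m$. Moreover $\chi_n\ne0$ for $1\le n<\infty$.
\end{itemize}
For such an $m$ we define
\begin{gather}
q_*=\frac{6\eta_0}{4j_m-7j_0},\qquad P_*=\eta_0+j_0q_*,\qquad
r_*=\Big(\frac{P_*+\sqrt{P_*^2+\gamma^2}}{2}\Big)^{1/2},\nonumber\\
\kappa_{\rm v}^*=\frac{2\gamma}{r_*},\qquad \kappa_{\rm s}^*=\frac{q_*}{r_*}.
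\label{eq:point}
\end{gather}
Both coupling strengths are positive.

By an \emph{attractor} we mean a nonempty compact invariant set that attracts a
neighbourhood of itself uniformly. Transitivity is not required. We call an attractor of
a flow $\psi^t$ \emph{chaotic} if
\begin{itemize}
\item[(C1)] there is $c>0$ such that
$\liminf_{t\to\infty}t^{-1}\log\|D\psi^t(u)\|\ge c$ at \emph{every} point $u$ of it, and
\item[(C2)] every attractor contained in it, including itself, has positive topological
entropy.
\end{itemize}

\begin{theorem}
\label{thm:ring}
Fix $\gamma$, $\eta_0$, $G$, $W_{\rm s}$ and an admissible $m$. There are
$\sigma_0,C>0$ such that for every $\sigma\in(0,\sigma_0)$ the following holds on a
nonempty open set of pairs $(\kappa_{\rm v},\kappa_{\rm s})$ lying within $C\sigma$ of
$(\kappa_{\rm v}^*,\kappa_{\rm s}^*)$.

(i) Equation~\eqref{eq:field} has a chaotic attractor in $H^1(S^1;\mathbb C)$. It lies
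within $C\sigma$ of the constant $r_*+i\gamma/(2r_*)$, and $\Real u>0$ on it.

(ii) Every solution on this attractor has spatial period $2\pi/m$ and is even about some
point that does not depend on time.

(iii) Statements (i) and (ii) persist under sufficiently small changes of
$\gamma,\eta_0,\kappa_{\rm v},\kappa_{\rm s}$ and sufficiently $L^1$-small even changes
of both kernels.
\end{theorem}

No symmetry is imposed on the initial data in this theorem.

For the second theorem, consider a $C^\infty$ family of vector fields on $\mathbb R^4$
with parameter $\mu\in\mathbb R^3$ and an equilibrium at the origin. Let its eigenvalues
be $\nu_A(\mu)$, $\nu_B(\mu)$ and their conjugates, where $\nu_A(0)=2i\omega$,
$\nu_B(0)=i\omega$ and $\omega>0$. The family is \emph{transversal} if
\begin{equation}
\mu\mapsto\big(\Real\nu_A,\ \Real\nu_B,\ \Imag(\nu_B-\nu_A/2)\big)
\label{eq:trans}
\end{equation}
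is a local diffeomorphism at $0$. A polynomial change of variables, smooth in $\mu$,
removes all monomials of degree at most five that are nonresonant at $\mu=0$.
In complex coordinates this gives
\begin{equation}
\begin{aligned}
\dot A&=A f(|A|^2)+c_A(\mu)\,B\cdot B+O(|A||B|^2+|B|^4)+O_6,\\
\dot B&=B\,g(|A|^2)+A\overline B\,h(|A|^2)+O(|B|^3)+O_6 .
\end{aligned}
\label{eq:nf}
\end{equation}
Here $f,g,h$ are complex polynomials depending on $\mu$, with $f(0)=\nu_A$ and
$g(0)=\nu_B$, and $O_6$ denotes terms of order at least six. For now $B\cdot B=B^2$.
We write $c_A$, $c_B$ and $c_1$ for the values of $c_A(\mu)$, $h(0)$ and $f'(0)$ at
$\mu=0$. The faster mode is supercritical if $\Real c_1<0$.

\begin{theorem}
\label{thm:generic}
Suppose that the family is transversal and that
\begin{equation}
\Real c_1<0,\qquad \Imag(c_Ac_B)\ne0 .
\label{eq:nondeg}
\end{equation}
Then there is a curve $\mu(\varepsilon)=O(\varepsilon)$ such that, for every small
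$\varepsilon>0$, the system has a chaotic attractor within $O(\varepsilon)$ of the
origin. So does every vector field sufficiently $C^1$-close to it. In particular,
chaotic attractors exist for an open set of parameters accumulating at $\mu=0$.
\end{theorem}

If instead $\Real c_1>0$, reversing time gives chaotic repellers.

\section{Phenomenology}
\label{sec:phen}

This section is motivation and is not used in the proofs. In~\cite{ol} the parameters are
$\eta_0=1$ and $\gamma=0.5$, the profile $G$ is the standard Gaussian density
$\mathsf g$, the width is $\sigma=0.1$, and
\begin{equation}
W_{\rm s}(x)=2\mathsf g(2x)-\mathsf g(x),\qquad |x|\le\pi .
\label{eq:hat}
\end{equation}
For $m=2$, formula~\eqref{eq:point} gives
$(\kappa_{\rm v}^*,\kappa_{\rm s}^*)\approx(0.969,\,9.73)$. The sweep at
$\kappa_{\rm s}=10$ in~\cite{ol} passes close to this point.

To leading order in~\eqref{eq:nf}, the uniform rhythm has
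$|A|^2=\Real\nu_A/|\Real c_1|$, and it loses stability when
$$
|c_B|^2|A|^2=(\Real\nu_B)^2+\big(\Imag(\nu_B-\nu_A/2)\big)^2 .
$$
At the Hopf point with $\kappa_{\rm s}=10$, the formulas of Sec.~\ref{sec:uniform} give
$\nu_A\approx2.003i$, $\nu_B\approx-0.010+0.963i$ and
$d\,\Real\nu_A/d\kappa_{\rm v}\approx0.56$. They also give $|c_B|\approx1.75$ and
$\Real c_1\approx-0.48$. The predicted length of the stability interval is then
$4.3\times10^{-4}$, and the computed length in~\cite{ol} is $4.0\times10^{-4}$.

The instability is thus parametric: the rhythm pumps a standing wave of half its
frequency. On one side of the resonance the growing wave weakens the rhythm, which then
recovers slowly. We shall see that this feedback can be of Lorenz type.

\section{Analytical methods}
\label{sec:methods}

We use three properties of the gap junction kernel as $\sigma\to0$:
\begin{equation}
1-k_0=o(\sigma^2),\qquad
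k_0-k_n=\tfrac12G_2n^2\sigma^2+o(\sigma^2),\qquad
k_0-k_n\ge c\min(1,n^2\sigma^2).
\label{eq:k}
\end{equation}
The second holds for fixed $n$, and the third for all $n$ with a fixed $c>0$. Since
$$
k_0-k_n=\int_{|y|\le\pi/\sigma}G(y)(1-\cos n\sigma y)\,dy,
$$
the first two follow from $G_2<\infty$ by dominated convergence. For the third, restrict
the integral to a fixed interval on which $G$ has positive mass. The result is a
continuous function of $n\sigma$ that vanishes only at zero, does so quadratically, and
has a positive limit at infinity.

\subsection{Uniform states}
\label{sec:uniform}

\subsubsection{Existence and linear stability}

A constant $u=r+iv$ with $r>0$ solves~\eqref{eq:field} if and only if
\begin{equation}
2v=\kappa_{\rm v}-\gamma/r,\qquad
\eta_0+v^2-r^2+\kappa_{\rm v}(k_0-1)v+\kappa_{\rm s}j_0r=0 .
\label{eq:eq}
\end{equation}
Put $a=\gamma/r$ and $U=(\Real u-r,\ \Imag u-v)$. Then~\eqref{eq:field} becomes
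\begin{equation}
\dot U=\mathcal LU+N(U,U),\qquad
N\big((p,y),(p',y')\big)=(py'+p'y,\ yy'-pp'),
\label{eq:U}
\end{equation}
where $\mathcal L$ acts on the Fourier modes of wave number $n$ by the matrix
$$
L_n=\begin{pmatrix}-a&2r\\ \kappa_{\rm s}j_n-2r&\ \kappa_{\rm v}k_n-a\end{pmatrix}.
$$
Let $\Pi_n$ be the projection onto these modes, and write $U=U_0+U_m+w$ with
$U_n=\Pi_nU$. The remainder $w$ lies in the closed subspace $\mathcal W\subset H^1$ of
wave numbers $n\notin\{0,m\}$. Omitting $w$ gives the six-dimensional system
\begin{equation}
\dot U_0=L_0U_0+N(U_0,U_0)+\Pi_0N(U_m,U_m),\qquad
\dot U_m=L_mU_m+2N(U_0,U_m).
\label{eq:six}
\end{equation}
In~\eqref{eq:six} we temporarily treat
$\mu=(\kappa_{\rm v}-\kappa_{\rm v}^*,\ \kappa_{\rm s}-\kappa_{\rm s}^*,\ k_0-k_m)$ as a
free parameter, and $k_0$ as an auxiliary parameter near $1$.

\begin{proposition}
\label{prop:res}
Let $\omega^2=\frac23q_*(j_m-j_0)$. At $(\kappa_{\rm v}^*,\kappa_{\rm s}^*)$, with every
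$k_n$ replaced by $1$, there is a uniform state with $r=r_*$. The corresponding matrices
$L_n^*$ have eigenvalues $\pm i\omega\sqrt{4-3\chi_n}$. In particular $\nu_A=2i\omega$
for $n=0$ and $\nu_B=i\omega$ for $n=m$. The state continues smoothly in $(\mu,k_0)$, and
at $k_0=1$ the map~\eqref{eq:trans} is a local diffeomorphism.
\end{proposition}

{\bf Proof:} Let $k_n=1$. Then $\tr L_n=\kappa_{\rm v}-2\gamma/r$. On the surface in
$(\kappa_{\rm v},\kappa_{\rm s},r)$-space where this trace vanishes, use the coordinates
$P=r^2-\gamma^2/(4r^2)$ and $q=\kappa_{\rm s}r$. There~\eqref{eq:eq} reads
$\eta_0-P+j_0q=0$, and $\det L_n=4P-2qj_n$. The point $(P_*,q_*)$ solves this equation
and gives $\det L_n^*=\omega^2(4-3\chi_n)$. Since $\det L_0^*\ne0$, the state continues
smoothly.

It remains to show that $\tr L_0$, $\tr L_m$ and $4\det L_m-\det L_0$ have independent
differentials in $\mu$. Take a variation that annihilates all three. It fixes $k_m$,
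because $\tr L_0-\tr L_m=\kappa_{\rm v}(k_0-k_m)$. It is therefore tangent to the above
surface, where it annihilates both $\eta_0-P+j_0q$ and $12P-2q(4j_m-j_0)$. The Jacobian
of these two functions is $2(4j_m-7j_0)\ne0$, so the variation is zero.~\qed

\subsubsection{Normal form}

At the resonance define
$$
e(s)=\Big(1,\ \frac{a+s}{2r}\Big)^{\rm T},\qquad \ell(s)=\frac{1}{2s}\,(s-a,\ 2r).
$$
If $s$ is an eigenvalue of $L_n^*$, these are right and left eigenvectors with
$\ell(s)e(s)=1$. Introduce $A\in\mathbb C$ and $B\in\mathbb C^2$ by
\begin{equation}
U_0=2\Real\big(A\,e(2i\omega)\big),\qquad
U_m=2\sqrt2\,\Real\big((B_1\cos mx+B_2\sin mx)\,e(i\omega)\big),
\label{eq:AB}
\end{equation}
and continue the eigenvectors smoothly to nearby parameters. Translations and reflections
of the ring act on $B$ as the group $O(2)$, and the normal form transformation can be
chosen to commute with them. It brings~\eqref{eq:six} to the form~\eqref{eq:nf}, now with
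$B\cdot B=B_1^2+B_2^2$. From here on $(A,B)$ are the normal form coordinates. By
equivariance, $U_0$ is even and $U_m$ is odd in $B$.

\begin{proposition}
\label{prop:coef}
With $\Sigma=a^2+4r^2$, and all quantities taken at the resonance,
$$
\Imag(c_Ac_B)=\frac{3a(\Sigma+\omega^2)}{8r^2\omega}>0,\qquad
\Real c_1=-\frac{a(\Sigma+4\omega^2)}{8r^2\omega^2}<0 .
$$
Hence~\eqref{eq:nondeg} holds for every admissible wave number.
\end{proposition}

{\bf Proof:} Substitution gives
$$
\Theta(s;s_1,s_2):=\ell(s)N\big(e(s_1),e(s_2)\big)
=\frac{s(s_1+s_2)+s_1s_2+2as-\Sigma}{4rs}.
$$
The resonant quadratic coefficients are therefore
\begin{align*}
c_A&=\Theta(2i\omega;i\omega,i\omega)=\frac{-5\omega^2-\Sigma+4ia\omega}{8ir\omega},\\
c_B&=2\Theta(i\omega;2i\omega,-i\omega)=\frac{\omega^2-\Sigma+2ia\omega}{2ir\omega},
\end{align*}
and multiplying them gives the first formula.

The coefficient $c_1$ is determined by the invariant plane $U_m=0$, where the vector
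field is quadratic. Put $\Omega=2\omega$. The planar Hopf
formula~\cite[Sec.~3.5]{kuznetsov} reads $\Real c_1=-\Imag(g_{20}g_{11})/(2\Omega)$, where
\begin{align*}
g_{20}&=2\Theta(i\Omega;i\Omega,i\Omega)=\frac{-3\Omega^2-\Sigma+2ia\Omega}{2ir\Omega},\\
g_{11}&=2\Theta(i\Omega;i\Omega,-i\Omega)=\frac{\Omega^2-\Sigma+2ia\Omega}{2ir\Omega}.
\end{align*}
Thus $\Imag(g_{20}g_{11})=a(\Sigma+\Omega^2)/(r^2\Omega)$, which gives the second
formula.~\qed

\subsection{Rescaling}
\label{sec:rescale}

We treat both theorems together by allowing $B\in\mathbb C^d$ in~\eqref{eq:nf}, with
$d=1$ or $2$. The limit will be the Shimizu--Morioka system
\begin{equation}
X'=Y,\qquad Y'=(1-Z)X-\lambda Y,\qquad Z'=-\alpha Z+|X|^2,
\label{eq:sm}
\end{equation}
with $X,Y\in\mathbb R^d$ and $Z\in\mathbb R$. Denote its vector field by $F$ and its flow
by $\varphi^t$. We fix $\alpha\in(0.60,0.61)$ and $\lambda\in(1.04,1.05)$ as in
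Proposition~\ref{prop:ctz} of the Appendix.

Assume transversality and~\eqref{eq:nondeg}. For small $\varepsilon>0$ put
\begin{gather*}
\tau=\frac{2|\Real c_1|}{\alpha}\,\varepsilon^2,\qquad
\varsigma=\mathrm{sign}\,\Imag(c_Ac_B),\qquad b=\varepsilon|h(\varepsilon^2)|,\\
\omega_\varepsilon=\tfrac12\Imag f(\varepsilon^2),\qquad
\Delta=\Imag g(\varepsilon^2)-\omega_\varepsilon .
\end{gather*}
We choose $\mu$ so that
\begin{equation}
\Real f(\varepsilon^2)=0,\qquad \Real g(\varepsilon^2)=-\frac{\lambda\tau}{2},\qquad
\Delta=\varsigma\sqrt{b^2-\tau^2(1+\lambda^2/4)} .
\label{eq:tune}
\end{equation}
Since $c_B\ne0$, the square root is $\varepsilon$ times a smooth function of
$(\varepsilon,\mu)$. At $\varepsilon=0$ the left-hand sides form the
map~\eqref{eq:trans}. The implicit function theorem therefore gives a smooth solution
$\mu(\varepsilon)=O(\varepsilon)$. For the ring the solution also depends smoothly on
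$k_0$, and the estimates below are uniform for $|1-k_0|\le\varepsilon^2$.

Choose $\phi$ with $e^{2i\phi}=i\varsigma\,h(\varepsilon^2)/|h(\varepsilon^2)|$ and set
$$
A=(\varepsilon+\rho)e^{2i\theta},\qquad B=e^{i(\theta+\phi)}(\xi+i\zeta),\qquad
\xi,\zeta\in\mathbb R^d .
$$
Define $(X,Y,Z)$ by the linear relations
\begin{equation}
\xi=\beta X,\qquad
-\frac{\lambda\tau}{2}\xi-(\Delta+\varsigma b)\zeta=\tau\beta Y,\qquad
\rho=-\frac{\tau^2Z}{2b|c_B|},
\label{eq:scale}
\end{equation}
where $\beta^2=\tau^3/(2b|\Imag(c_Ac_B)|)$. For bounded $(X,Y,Z)$ we have
\begin{equation}
\rho=O(\varepsilon^3),\qquad \xi=O(\varepsilon^{5/2}),\qquad \zeta=O(\varepsilon^{7/2}).
\label{eq:sizes}
\end{equation}
In the rescaled equations, $O(\varepsilon^p)$ denotes a term that is bounded by
$C\varepsilon^p$ together with its first derivatives in the scaled variables. The bound
is uniform in $\theta$ and on bounded sets of those variables.

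\begin{proposition}
\label{prop:scale}
With the choice~\eqref{eq:tune}, system~\eqref{eq:nf} becomes
\begin{equation}
\dot\theta=\omega_\varepsilon+O(\varepsilon^4),\qquad
\frac{d}{dt}(X,Y,Z)=\tau F(X,Y,Z)+O(\varepsilon^{5/2}).
\label{eq:slow}
\end{equation}
This remains true if terms $O(\varepsilon^6)$ are added to~\eqref{eq:nf}.
\end{proposition}

{\bf Proof:} By~\eqref{eq:sizes}, the remainders in~\eqref{eq:nf} are $O(\varepsilon^6)$,
and $(\xi+i\zeta)\cdot(\xi+i\zeta)=|\xi|^2+O(\varepsilon^6)$. Differentiation in
$(X,Y,Z)$ does not worsen these bounds, or those below, because~\eqref{eq:scale} is
linear with coefficients of the sizes~\eqref{eq:sizes}. The equation for $A$ becomes
$$
\dot\rho+2i(\varepsilon+\rho)\dot\theta
=(\varepsilon+\rho)f\big((\varepsilon+\rho)^2\big)
+i\varsigma\frac{c_Ac_B}{|c_B|}|\xi|^2+O(\varepsilon^6).
$$
Its imaginary part gives the equation for $\theta$. Its real part gives
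$$
\dot\rho=-\alpha\tau\rho-\frac{|\Imag(c_Ac_B)|}{|c_B|}|\xi|^2+O(\varepsilon^6),
$$
that is, $\dot Z=\tau(-\alpha Z+|X|^2)+O(\varepsilon^3)$.

The equation for $B$ becomes
$$
\dot\xi+i\dot\zeta=\Big(-\frac{\lambda\tau}{2}+i\Delta\Big)(\xi+i\zeta)
-i\varsigma\big(b+|c_B|\rho\big)(\xi-i\zeta)+O(\varepsilon^6).
$$
Its real part is $\dot\xi=\tau\beta Y+O(\varepsilon^6)$, so
$\dot X=\tau Y+O(\varepsilon^{7/2})$. Its imaginary part is
$$
\dot\zeta=-\frac{\lambda\tau}{2}\zeta+\big(\Delta-\varsigma b-\varsigma|c_B|\rho\big)\xi
+O(\varepsilon^6).
$$
Differentiating the definition of $Y$ now yields
$$
\tau\beta\dot Y=-\lambda\tau^2\beta Y
+\Big(b^2-\Delta^2-\frac{\lambda^2\tau^2}{4}\Big)\xi
+(|\Delta|+b)|c_B|\rho\,\xi+O(\varepsilon^7).
$$
The large bracket equals $\tau^2$ by~\eqref{eq:tune}, and $|\Delta|=b+O(\varepsilon^3)$.
Dividing by $\tau\beta$, which is of order $\varepsilon^{9/2}$, we obtain
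$\dot Y=\tau\big((1-Z)X-\lambda Y\big)+O(\varepsilon^{5/2})$.~\qed

\subsection{Matching the width of the gap junction kernel}

In the ring, the third component $k_0-k_m$ of $\mu$ is positive and is fixed by $\sigma$.
We must check that this is compatible with~\eqref{eq:tune}.

Let $U^\circ(\theta)$ be the value of $U_0$ at $A=\varepsilon e^{2i\theta}$, $B=0$.
It is a trigonometric polynomial in $2\theta$. Its mean is $O(\varepsilon^2)$ and its
$l$th harmonic is $O(\varepsilon^{|l|})$. Put
$$
H_n(t)=L_n+2N\big(U^\circ(\omega_\varepsilon t),\,\cdot\,\big),
$$
and let $\langle\cdot\rangle$ denote the time average.

\begin{proposition}
\label{prop:match}
For every small $\sigma$ there is an $\varepsilon$ for which the solution
of~\eqref{eq:tune} has the prescribed value of $k_0-k_m$. The ratio $\varepsilon/\sigma$
tends to a positive limit as $\sigma\to0$. For each fixed $n$,
\begin{equation}
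\langle\tr H_n\rangle=-\tau\Big(\alpha+(\lambda-\alpha)\frac{n^2}{m^2}+o(1)\Big).
\label{eq:meantrace}
\end{equation}
\end{proposition}

{\bf Proof:} On the invariant plane $U_m=0$, the Jacobian of~\eqref{eq:six} is block
diagonal, and so is the derivative of the normal form transformation. At
$U_0=U^\circ$ the two blocks of the Jacobian have traces $\tr H_0$ and $2\,\tr H_m$.
In the coordinates $(A,B)$ their traces are
\begin{gather*}
2\Real\big(f(\varepsilon^2)+\varepsilon^2f'(\varepsilon^2)\big)+O(\varepsilon^5)
=-\alpha\tau+O(\varepsilon^3),\\
4\Real g(\varepsilon^2)+O(\varepsilon^5)=-2\lambda\tau+O(\varepsilon^5).
\end{gather*}
Corresponding traces differ by the derivative, along the vector field, of $\log|\det|$
of the corresponding block of the transformation. On the circle $|A|=\varepsilon$ the
vector field is a uniform rotation up to $O(\varepsilon^6)$, so this derivative has mean
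$O(\varepsilon^6)$. Hence
$$
\langle\tr H_0\rangle=-\alpha\tau+O(\varepsilon^3),\qquad
\langle\tr H_m\rangle=-\lambda\tau+O(\varepsilon^3).
$$
On the other hand,
\begin{equation}
\tr H_n=\tr H_0-\kappa_{\rm v}(k_0-k_n).
\label{eq:trn}
\end{equation}
The solution of~\eqref{eq:tune} therefore satisfies
$\kappa_{\rm v}^*(k_0-k_m)=(\lambda-\alpha)\tau+O(\varepsilon^3)$. Since
$\lambda>\alpha$, the leading term is a positive multiple of $\varepsilon^2$.
By~\eqref{eq:k} and the intermediate value theorem, the prescribed value of $k_0-k_m$ is
attained at some $\varepsilon$ asymptotically proportional to $\sigma$. In this range
$1-k_0=o(\varepsilon^2)$, as required. Formula~\eqref{eq:meantrace} follows
from~\eqref{eq:k} and~\eqref{eq:trn}.~\qed

\subsection{The remaining modes}

We keep this choice of $\varepsilon$. Let $S_n(t,s)$ be the evolution matrix of
$\dot w=H_n(t)w$.

\begin{proposition}
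\label{prop:decay}
There is a constant $C_0$ such that, for all small $\sigma$ and all $t\ge s$,
$$
\|S_n(t,s)\|\le C_0e^{-\tau(t-s)/4}\quad(n\notin\{0,m\}),\qquad
\|S_n(t,s)\|\le C_0e^{-\tau(t-s)}\quad(n\ge2m).
$$
\end{proposition}

{\bf Proof:} It suffices to show that every sequence of pairs $(\sigma,n)$ with
$\sigma\to0$ and $n\notin\{0,m\}$ has a subsequence on which the bounds hold with one
constant. We may assume that $n$ is constant or tends to infinity, that
$k_n\to k\in[-1,1]$, and that $\chi_n\to\chi$. By (H2), $\chi<4/3$ and $\chi\ne1$.
The matrices $H_n(t)$ converge uniformly to a constant matrix with trace $-2a(1-k)$ and
determinant $\omega^2(4-3\chi)+2a^2(1-k)>0$.

If $k<1$, the limit matrix is stable. A quadratic Lyapunov function then gives decay at
a rate independent of $\sigma$, which is more than we need.

Let $k=1$. The eigenvalues of $L_n$ are $\frac12\tr L_n\pm i\omega_n$, where $\omega_n$
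tends to $\omega\sqrt{4-3\chi}\notin\{0,\omega\}$. In a complex eigenvector coordinate,
whose modulus is uniformly equivalent to the norm, the equation is
$$
\dot z=\big(\tfrac12\tr L_n+i\omega_n\big)z+p_1(t)z+p_2(t)\overline z .
$$
The harmonics $e^{2il\omega_\varepsilon t}$ of $p_1$ and $p_2$ obey the same bounds as
those of $U^\circ$. A periodic substitution
$z\mapsto z+\tilde p_1(t)z+\tilde p_2(t)\overline z$ removes the $l$th harmonic to
leading order, provided that the divisors stay away from zero. These are
$2l\omega_\varepsilon$ for $p_1$ and $2l\omega_\varepsilon-2\omega_n$ for $p_2$.
They do stay away from zero for $l=\pm1$. After this substitution the perturbation is
$O(\varepsilon^2)$, and it contains only the harmonics $l=0,\pm2$ up to
$O(\varepsilon^3)$. In particular,
$$
\frac{d|z|}{dt}\le\big(\tfrac12\tr L_n+C\varepsilon^2\big)|z| .
$$
We have $\tr L_n=O(\varepsilon^2)-\kappa_{\rm v}(k_0-k_n)$. If $n\to\infty$, then
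$\varepsilon^{-2}\tr L_n\to-\infty$ by~\eqref{eq:k}, and both bounds follow.

If $n$ is constant, then $\chi\ne0$, so the limit of $\omega_n$ also differs from
$2\omega$. A second substitution removes every term of order $\varepsilon^2$ except a
constant multiple of $z$. We are left with $\dot z=\nu z+O(\varepsilon^3)|z|$, where
$\nu$ is constant. Periodic linear substitutions preserve the mean trace, so
$2\Real\nu=\langle\tr H_n\rangle+O(\varepsilon^3)$. The bounds now follow
from~\eqref{eq:meantrace}, because $\alpha/2>1/4$ and
$(\alpha+4(\lambda-\alpha))/2>1$.~\qed

\section{Results}
\label{sec:results}

In both proofs below, $T$ is a fixed large number, and $l$ is the integer nearest to
$T\omega_\varepsilon/(2\pi\tau)$. We let $\Phi$ be the map that follows solutions from
$\theta=0$ to $\theta=2\pi l$, written in the scaled variables. It is an iterate of a
Poincar\'e map.

\subsection{Generic unfoldings}
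\label{sec:proofgeneric}

{\bf Proof of Theorem~\ref{thm:generic}:} Use $\theta/\omega_\varepsilon$ as the
independent variable in~\eqref{eq:slow}. The integration interval has length
$T/\tau+O(1)$. Gronwall's inequality, applied to the system and to its variational
equation, gives $\Phi=\varphi^T+O(\varepsilon^{1/2})$ in $C^1$ on the neighbourhood
$\mathcal U$ of Proposition~\ref{prop:persist}. For small $\varepsilon$ that proposition,
with $d=1$, provides an attractor $\mathcal A$ of $\Phi$.

The union of the trajectories through $\mathcal A$ is an attractor of the flow. The
derivative $D\Phi^k$ is the derivative of the flow at the $k$th return, followed by the
projection onto the section along the vector field. For fixed $\varepsilon$, the return
times and these projections are bounded. Between returns, the derivative of the flow has
a bounded inverse. Thus Proposition~\ref{prop:persist}(ii) gives (C1).

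Any attractor of the flow inside this one meets $\mathcal A$ in an attractor
$\mathcal A'$ of $\Phi$. It is a uniformly finite-to-one factor of the suspension of
$\Phi|_{\mathcal A'}$ under the return time. Proposition~\ref{prop:persist}(iii) and
Abramov's formula for the entropy of a suspension give (C2).

Finally, fix $\varepsilon$ and the coordinates. A $C^1$-small change of the vector field
changes $\Phi$ little in $C^1$, so Proposition~\ref{prop:persist} still applies.~\qed

\subsection{The ring}

{\bf Proof of Theorem~\ref{thm:ring}:} By Propositions~\ref{prop:res}
and~\ref{prop:coef}, Sec.~\ref{sec:rescale} applies to~\eqref{eq:six}. Choose
$\varepsilon$, $\kappa_{\rm v}$ and $\kappa_{\rm s}$ by Proposition~\ref{prop:match}.
The full equation~\eqref{eq:U} adds the terms $\Pi_0N(w,w)$ and
$\Pi_m[2N(U_m,w)+N(w,w)]$ to~\eqref{eq:six}. Its remaining component is
\begin{equation}
\dot w=\mathcal Lw+2N(U_0,w)+\Pi_{2m}N(U_m,U_m)
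+(I-\Pi_0-\Pi_m)\big[2N(U_m,w)+N(w,w)\big].
\label{eq:w}
\end{equation}

We first remove the third term. Let $\widehat U_m(B)$ be the linear expression
in~\eqref{eq:AB}. By Proposition~\ref{prop:res} and (H2), none of $0,\pm2i\omega$ is an
eigenvalue of $L_{2m}^*$. Hence there is a unique real quadratic map $Q(B)$, with values
in the range of $\Pi_{2m}$, such that
$$
DQ(B)[i\omega B]-L_{2m}^*Q(B)=\Pi_{2m}N\big(\widehat U_m(B),\widehat U_m(B)\big).
$$
By uniqueness, $Q$ is $O(2)$-equivariant. Put
$$
w=Q(B)+\varepsilon^{7/2}\,\widetilde w,
$$
and count $\widetilde w\in\mathcal W$ among the scaled variables.

Since $H^1$ is a Banach algebra, $N(U_m,w)=O(\varepsilon^6)$ and
$N(w,w)=O(\varepsilon^7)$. By Proposition~\ref{prop:scale}, equations~\eqref{eq:slow}
therefore hold for the full system. We also have
\begin{gather*}
U_0=U^\circ(\theta)+O(\varepsilon^3),\qquad U_m=\widehat U_m(B)+O(\varepsilon^{7/2}),\qquad
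Q(B)=O(\varepsilon^5),\\
\dot B=i\omega B+O(\varepsilon^{7/2}),\qquad L_{2m}=L_{2m}^*+O(\varepsilon).
\end{gather*}
On substitution into~\eqref{eq:w}, the terms of order $\varepsilon^5$ cancel by the
definition of $Q$, and the errors are $O(\varepsilon^6)$. Hence
\begin{equation}
\frac{d\widetilde w}{dt}=\mathcal L\widetilde w+2N\big(U^\circ(\theta),\widetilde w\big)
+O(\varepsilon^{5/2}).
\label{eq:wt}
\end{equation}

Now use $\theta/\omega_\varepsilon$ as time. This multiplies the right-hand sides by
$1+O(\varepsilon^4)$. Since $\mathcal L$ is bounded uniformly in $\sigma$,
equations~\eqref{eq:slow} and~\eqref{eq:wt} keep their form. The linear part
of~\eqref{eq:wt} acts on wave number $n$ by $H_n(t)$. By Proposition~\ref{prop:decay},
its forward evolution on $\mathcal W$ is bounded by $C_0$. Variation of constants and
Gronwall's inequality on an interval of length $O(\varepsilon^{-2})$, applied also to
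the variational equations, give
$$
\Phi(X,Y,Z,\widetilde w)=\big(\varphi^T(X,Y,Z),\ S\widetilde w\big)+O(\varepsilon^{1/2})
\quad\mbox{in } C^1(\mathcal U).
$$
Here $S$ acts on wave number $n$ by $S_n(2\pi l/\omega_\varepsilon,0)$.

The constant $C_0$ does not depend on $T$. We can thus fix $T$ so large that
$\|S\|\le1/2$, and $\|S\|\le e^{-0.9T}$ on functions of period $2\pi/m$, for all small
$\sigma$. Both $\Phi$ and $S$ are $O(2)$-equivariant. Proposition~\ref{prop:persist} with
$d=2$ now applies, and we pass from $\Phi$ to the flow as in
Sec.~\ref{sec:proofgeneric}. On the resulting attractor $U=O(\sigma)$ in $H^1$, and hence
uniformly in $x$. This proves (i).

Statement (ii) follows from Proposition~\ref{prop:persist}(i), since the flow preserves
the symmetries of a state. Finally, fix $\sigma$ and the coordinates. The changes allowed
in (iii) preserve equivariance and change the vector field little in $C^1$ on bounded
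sets. Proposition~\ref{prop:persist} therefore still applies. This proves (iii), and
with it the openness in $(\kappa_{\rm v},\kappa_{\rm s})$.~\qed

\begin{remark}
On the attractor, the deviation of $\Real u$ from its spatial mean is
$$
2\sqrt2\,\beta X(t)\cos(\theta(t)+\phi)\cos m(x-x_0)+O(\sigma^{7/2}),
$$
where $X$ is now scalar and $\beta$ is of order $\sigma^{5/2}$. The uniform rhythm has
phase $2\theta$. Two interleaved sets of $m$ regions thus alternate from one beat to the
next, and each change of sign of $X$ reverses the order of the alternation.
\end{remark}

\subsection{Admissible kernels}

Let $\eta_0>0$ and let $\gamma>0$ be arbitrary.

{\bf The kernel of~\cite{ol}.} For~\eqref{eq:hat} the wave number $m=2$ is admissible.
To see this, write
$$
\pi j_n=E_n+t_n,\qquad E_n=e^{-n^2/8}-e^{-n^2/2},\qquad
t_n=2\int_\pi^\infty\big(\mathsf g(x)-2\mathsf g(2x)\big)\cos nx\,dx .
$$
On $[\pi,\infty)$ the bracket is positive, decreasing and at most
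$\mathsf g(\pi)e^{-\pi(x-\pi)}$, where $\mathsf g(\pi)<0.00287$. Also $|t_n|\le t_0$ and
$0.0016<t_0<0.0017$. Since $E_2>0.47$ and $E_n<0.32$ for $n\ne2$, condition (H1) holds,
and $\chi_n<1$ for $n\ne2$, including $n=\infty$.

It remains to check that $E_n\ne t_0-t_n$ for $n\ge1$. The exponential bound gives
$$
t_0-t_n\le2\mathsf g(\pi)\Big(\frac1\pi+\frac{\pi}{\pi^2+n^2}\Big).
$$
For $1\le n\le6$ this is less than $0.004$, while $E_n>0.011$. For $n=7$ it is less than
$0.00214$, while $E_7>0.00218$. For $n\ge8$, integration by parts gives
$|t_n|\le2\mathsf g(\pi)/n$, and so $t_0-t_n>0.0008>E_n$.

{\bf Other Mexican hats.} Suppose that $j_0\le0$, that the sequence $j_n$ attains a
positive maximum at a single index $m$, and that $j_n\ne j_0$ for $n\ge1$.
Then $m$ is admissible.

{\bf Inhibitory kernels.} Suppose that $j_0<j_1<j_2<\dots<0$, as for the negative of a
wrapped Gaussian. Then every $m$ with $|j_m|<|j_0|/4$ is admissible. Thus
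Theorem~\ref{thm:ring} applies to every sufficiently large wave number, with $\sigma_0$
depending on $m$.

\section{Discussion}
\label{sec:disc}

We have shown that gap junctions of sufficiently short range can make a ring of QIF
neurons robustly chaotic next to the threshold at which they first produce a rhythm.
The two couplings have separate roles. The synaptic kernel sets the frequencies of the
spatial modes, and hence the resonance. The gap junctions cancel the damping caused by
heterogeneity, and their range sets the small excess damping of the standing wave.
By Proposition~\ref{prop:coef}, no condition on the nonlinear terms has to be checked.

Theorem~\ref{thm:generic} gives a test for robust chaos in other models. It needs only
the Taylor expansion to third order at a 1:2 resonant equilibrium, together with
transversality.

Several questions remain open. We have no explicit value for $\sigma_0$, so we do not
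claim that the width $\sigma=0.1$ of~\cite{ol} is covered. Our attractors consist of
standing patterns of small amplitude, and they are not the large chaotic travelling
patterns computed there. We have not proved transitivity or the existence of a physical
measure. Finally, Theorem~\ref{thm:ring} concerns the neural field equation, and we have
not addressed finite networks.

\section*{Appendix}

We use the following result on~\eqref{eq:sm} with $d=1$. It is the only
computer-assisted ingredient of the paper.

\begin{proposition}[Capi\'nski, Turaev and Zgliczy\'nski]
\label{prop:ctz}
There are $\alpha\in(0.60,0.61)$ and $\lambda\in(1.04,1.05)$ for which~\eqref{eq:sm} has
an attractor $\Lambda_0\subset\mathbb R^3$ that contains the origin and no other
equilibrium. Over $\Lambda_0$ there is a continuous invariant splitting $E^s\oplus E^c$,
of dimensions $1$ and $2$. For some $C,c>0$ and all $t\ge0$, each of
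$$
\|D\varphi^t|_{E^s}\|,\qquad
\|D\varphi^t|_{E^s}\|\,\|(D\varphi^t|_{E^c})^{-1}\|,\qquad
|\det D\varphi^t|_{E^c}|^{-1}
$$
is at most $Ce^{-ct}$.
\end{proposition}

This is Theorem~3 of~\cite{ctz}, with the definitions in Secs.~1.1 and~1.2 there, and
with $\Lambda_0$ the maximal invariant set of the trapping region. The parameter region
is obtained by unfolding the homoclinic loop of their Theorem~5, which occurs at
$(\alpha,\lambda)\approx(0.6059,1.0447)$. After intersecting $\Lambda_0$ with its mirror
image, we may assume that it is invariant under $(X,Y)\mapsto(-X,-Y)$.

For $d=1$ put $\Lambda=\Lambda_0$ and $\mathcal W=\{0\}$. For $d=2$ let $\mathcal W$ be
as in Sec.~\ref{sec:uniform}, and put
$$
\Lambda=\{(Xe,Ye,Z):\ (X,Y,Z)\in\Lambda_0,\ e\in\mathbb R^2,\ |e|=1\}.
$$
We give $\mathbb R^{2d+1}\times\mathcal W$ the product Hilbert norm. For $d=2$, the
translations $\mathcal T_h$ and the reflections of the ring act on it by isometries.
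They act on $X$ and $Y$ as on the coefficients of $\cos mx$ and $\sin mx$, and they fix
$Z$. Let $\mathcal W_m\subset\mathcal W$ consist of the functions of period $2\pi/m$.

\begin{proposition}
\label{prop:persist}
For every sufficiently large $T$ there are a bounded neighbourhood $\mathcal U$ of
$\Lambda\times\{0\}$ and a number $\epsilon_0>0$ with the following property. Let $S$ be
a linear operator on $\mathcal W$ with $\|S\|\le1/2$ and
$\|S|_{\mathcal W_m}\|\le e^{-0.9T}$, and let
$$
\Phi=\varphi^T\times S+E,\qquad \|E\|_{C^1(\mathcal U)}<\epsilon_0 .
$$
If $d=2$, assume that $S$ and $\Phi$ are $O(2)$-equivariant. Then $\Phi$ has an attractor
$\mathcal A\subset\mathcal U$ such that

(i) if $d=2$, every point of $\mathcal A$ is fixed by $\mathcal T_{2\pi/m}$ and by some
reflection;

(ii) $\|D\Phi^k(z)\|\ge2^k$ for all $z\in\mathcal A$ and $k\ge0$;

(iii) every attractor contained in $\mathcal A$ has topological entropy at least
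$\log4$.
\end{proposition}

The cone argument in Step~5 below is the standard one for pseudohyperbolic
systems~\cite{ts}. For $d=2$ it applies only inside a symmetric subspace, which is why
Step~4 is needed.

\medskip
{\bf Proof:} We choose $T$ first, then $\mathcal U$, then a small trapping region
$\mathcal D$, and $\epsilon_0$ last. Let $\Xi$ be the $2\times d$ matrix with rows $X$
and $Y$. Along a solution of~\eqref{eq:sm},
\begin{equation}
\Xi'=\begin{pmatrix}0&1\\1-Z&-\lambda\end{pmatrix}\Xi .
\label{eq:lin}
\end{equation}
Hence $\varphi^T$ sends $\Xi$ to $M\Xi$, where $M$ is the fundamental matrix
of~\eqref{eq:lin} along that solution. Note that $\det M=e^{-\lambda T}$.

\emph{Step 1: growth rates.} Consider an ergodic measure on $\Lambda_0$ other than the
point mass at the origin. The flow direction has Lyapunov exponent zero, and the exponent
on $E^s$ is negative. So one exponent on $E^c$ is zero, and the other is positive by
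area expansion. The solution $(X,Y)$ of~\eqref{eq:lin} is almost surely nonzero, because
the $Z$-axis is attracted to the origin. By recurrence its exponent is zero, so the
exponents of~\eqref{eq:lin} are $0$ and $-\lambda$.

At the origin the exponents on $E^c$ are $-\alpha>-0.61$ and
$\lambda_u=(\sqrt{\lambda^2+4}-\lambda)/2<0.61$. The top exponent of~\eqref{eq:lin} there
is $\lambda_u$.

For a continuous subadditive cocycle over a compact system, the maximal uniform growth
rate is the supremum of the growth rates of the ergodic measures~\cite{schreiber}.
For large $T$ we therefore have, on $\Lambda_0$,
\begin{equation}
\|(D\varphi^T|_{E^c})^{-1}\|\le e^{0.65T},\qquad \|M\|\le e^{0.65T}.
\label{eq:rates}
\end{equation}
Put $\Gamma=e^{0.7T}$ and $\delta=e^{-0.9T}$. Choose $\mathcal U$ so small that
$\varphi^T$ is defined near its closure and $\|M\|\le\Gamma$ on it.

\emph{Step 2: $\Lambda$ is an attractor of~\eqref{eq:sm}.} Only $d=2$ needs a proof.
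The set $\{\det\Xi=0\}$ is the union of the rotated copies of the phase space for $d=1$.
Each copy is invariant. Since $\Lambda_0$ is symmetric, the distance from a point of a
copy to $\Lambda$ equals its distance to that copy of $\Lambda_0$. Choose $r_1>0$ such
that the points of $\{\det\Xi=0\}$ within $2r_1$ of $\Lambda$ are uniformly attracted.
Choose $T_1$ such that $\varphi^{T_1}$ brings them within $r_1/2$ of $\Lambda$.

Every point lies within $|\det\Xi|^{1/2}$ of $\{\det\Xi=0\}$, and $\det\Xi$ decays like
$e^{-\lambda t}$. So for small $c>0$, the map $\varphi^{T_1}$ sends the compact
neighbourhood
$$
\{\mathrm{dist}(\cdot,\Lambda)\le r_1,\ |\det\Xi|\le c\}
$$
into its interior. Its maximal invariant set lies in $\{\det\Xi=0\}$ and hence equals
$\Lambda$.

\emph{Step 3: the attractor of $\Phi$.} By Step~2, $\Lambda$ has arbitrarily small open
neighbourhoods $\mathcal V$ with $\varphi^T(\overline{\mathcal V})\subset\mathcal V$.
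For $d=2$ we take them $O(2)$-invariant. Let $\mathcal D$ be the product of $\mathcal V$
and a small ball about $0$ in $\mathcal W$, at positive distance from the complement of
$\mathcal U$. For small $\epsilon_0$ we have
$\overline{\Phi(\mathcal D)}\subset\mathcal D$, and $E$ has Lipschitz constant at most
$\delta\le1/4$ on $\mathcal D$. (Use the derivative bound for nearby points and the
uniform bound for distant ones.)

On $\mathcal D$, the map $\Phi$ is then the sum of a map with precompact range and a
contraction. It therefore contracts the Kuratowski measure of noncompactness. Hence
$\mathcal A=\bigcap_k\overline{\Phi^k(\mathcal D)}$ is nonempty and compact, satisfies
$\Phi(\mathcal A)=\mathcal A$, and attracts $\mathcal D$
uniformly~\cite[Chap.~2]{hale}.

\emph{Step 4: symmetry.} Let $d=2$, and let $\Pi^\perp$ be the orthogonal projection onto
$\mathcal W\ominus\mathcal W_m$. Equivariance gives $\Pi^\perp E(z-\Pi^\perp z)=0$, so
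$\|\Pi^\perp\Phi(z)\|\le\frac34\|\Pi^\perp z\|$. Since $\Phi(\mathcal A)=\mathcal A$, it
follows that $\Pi^\perp=0$ on $\mathcal A$. This proves the periodicity.

We measure the inhomogeneity and the asymmetry of a state by
$$
I(z)=\sup_{h\ne0}\frac{\|\mathcal T_hz-z\|}{|h|},\qquad
J(z)=\min_{\mathcal R}\|\mathcal Rz-z\|,
$$
where $\mathcal R$ runs over the reflections. For $z=(\Xi,Z,w)$ we have
$$
\max\big(\|\Xi\|,I(w)\big)\le I(z)\le m\|\Xi\|+I(w).
$$
Let $I_h$ be the quotient in the definition of $I$ for one fixed $h$. It is bounded on
$\mathcal A$, and it satisfies $I_h(\Phi z)\le C+\frac34I_h(z)$ with $C$ independent of
$h$. Hence $I\le4C$ on $\mathcal A$. We claim that the product $IJ$ contracts on
$\mathcal A$.

Fix $z\in\mathcal A$, write $I=I(z)$ and $J=J(z)$, and let $\mathcal R$ attain the
minimum. Choose the orthonormal basis of $\mathbb R^2$ in which $\mathcal R$ fixes the
first column of $\Xi$ and reverses the second. These columns have norms at most $I$ and
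$J$. By equivariance, $I(E(z))\le\delta I$ and $\|\mathcal RE(z)-E(z)\|\le\delta J$.
So the corresponding columns of $E(z)$ have norms at most $\delta I$ and $\delta J$.

Write $\Phi(z)=z_1=(\Xi_1,Z_1,w_1)$, and let $s_1\ge s_2$ be the singular values of
$\Xi_1$. The second column of $\Xi_1$ has norm at most $2\Gamma J$. Since
$w\in\mathcal W_m$, we also have
\begin{gather*}
s_1\le2\Gamma I,\qquad
s_1s_2=|\det\Xi_1|\le(e^{-\lambda T}+3\Gamma\delta)IJ\le4\Gamma\delta\,IJ,\\
I(w_1)\le2\delta I,\qquad \|\mathcal Rw_1-w_1\|\le2\delta J .
\end{gather*}
In particular,
\begin{equation}
I(z_1)\le2ms_1+2\delta I,\qquad J(z_1)\le6\Gamma J .
\label{eq:crude}
\end{equation}

We get a second bound on $J(z_1)$ by moving the axis of reflection. Let
$(\cos\vartheta,\sin\vartheta)$, with $|\vartheta|\le\pi/2$, be a leading right singular
vector of $\Xi_1$. The second column of $\Xi_1$ has norm at least $s_1|\sin\vartheta|$,
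so $s_1|\vartheta|\le\pi\Gamma J$. This vector is fixed by a reflection
$\mathcal R'=\mathcal T_h\mathcal R$ with $|h|=2|\vartheta|/m$. Therefore
$$
J(z_1)\le\|\mathcal R'z_1-z_1\|\le2s_2+2\delta J+4\delta|\vartheta|I,
$$
and so $s_1J(z_1)\le(12+4\pi)\Gamma\delta\,IJ$. Together with~\eqref{eq:crude}, this
yields
$$
I(z_1)J(z_1)\le62\,m\,e^{-0.2T}IJ\le\tfrac12IJ
$$
for large $T$. Since $IJ$ is bounded on $\mathcal A=\Phi(\mathcal A)$, it vanishes there.
If $I(z)=0$, then $\Xi=0$ and $w=0$, so $J(z)=0$ in this case too. This proves (i).

\emph{Step 5: expansion.} For $d=1$ let $\mathcal X=\mathbb R^3$. For $d=2$ let
$\mathcal X$ be the subspace fixed by $\mathcal T_{2\pi/m}$ and one reflection. By Step~4
these subspaces cover $\mathcal A$, and they are all translates of one another. In both
cases $\mathcal X$ is invariant and has the form $\mathbb R^3\times\mathcal W'$ with
$\mathcal W'\subset\mathcal W_m$. We work in $\mathcal X$.

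For $p\in\Lambda_0$, split vectors as $v=v^c+v^s$ with $v^c\in E^c_p$ and
$v^s\in E^s_p\times\mathcal W'$, and define the cone
$$
\mathcal C_p=\{v:\ \|v^s\|\le\|v^c\|\}.
$$
On planes contained in $\mathcal C_p$, the projection $v\mapsto v^c$ distorts areas by at
most a factor $K$, which is independent of $p$ and $T$. Let $T$ be large. By
Proposition~\ref{prop:ctz}, estimate~\eqref{eq:rates} and the bound on $S$, the operator
$D\varphi^T(p)\times S$ maps $\mathcal C_p$ into the cone
$\{\|v^s\|\le\|v^c\|/4\}$ at $\varphi^T(p)$. It is bounded below on $\mathcal C_p$, and it
multiplies the area of every plane in $\mathcal C_p$ by at least $8$.

Assign to each $z\in\mathcal D\cap\mathcal X$ a nearest point $p(z)\in\Lambda_0$. Take
$\mathcal D$, $\epsilon_0$ and a number $r_2>0$ small. By uniform continuity of the
splitting and of $D\varphi^T$, the following then holds, uniformly in $S$. Every operator
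$D\Phi(z')$ with $z'\in\mathcal X$ and $\|z'-z\|\le r_2$, and every average of such
operators, maps $\mathcal C_{p(z)}\setminus\{0\}$ into
$\mathcal C_{p(\Phi z)}\setminus\{0\}$. It also multiplies areas in $\mathcal C_{p(z)}$
by at least $4$. Hence $D\Phi^k(z)$ multiplies some area by at least $4^k$, which
proves (ii).

\emph{Step 6: entropy.} Let $\mathcal A'\subset\mathcal A$ be an attractor. Take
$z_0\in\mathcal A'$ and a subspace $\mathcal X$ containing it. Let
$\mathcal B\subset\mathcal D\cap\mathcal X$ be a small closed disc through $z_0$,
parallel to $E^c_{p(z_0)}$ and uniformly attracted to $\mathcal A'$. Since $\mathcal D$
and $\mathcal B$ are small, the plane of $\mathcal B$ lies in $\mathcal C_{p(z)}$ for
every $z\in\mathcal B$. For such $z$ put
$$
\mathcal B_k(z)=\{z'\in\mathcal B:\ \|\Phi^iz'-\Phi^iz\|\le r_2\ \mbox{for}\ 0\le i\le k\}.
$$
By Step~5 and induction, the $i$th images of two distinct points of $\mathcal B_k(z)$
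differ by a nonzero vector of $\mathcal C_{p(\Phi^iz)}$. So $\Phi^k$, followed by the
projection onto $E^c_{p(\Phi^kz)}$, is injective on $\mathcal B_k(z)$. This map has
Jacobian at least $4^k/K$, and its image has area bounded independently of $k$.
Thus $\mathcal B_k(z)$ has area at most $C4^{-k}$, and at least $c\,4^k$ such sets are
needed to cover $\mathcal B$.

It follows that $\Phi$ has entropy at least $\log4$ on the compact, forward invariant set
$\mathcal A'\cup\bigcup_{i\ge0}\Phi^i(\mathcal B)$. Every invariant measure on this set is
supported in $\mathcal A'$. The variational principle gives (iii).~\qed

\end{document}
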